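\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rl}{r_{\mathrm{lin}}}
\newcommand{\Hb}{\bar H}
\newcommand{\pB}{p_{\mathsf B}}
\newcommand{\pG}{p_{\mathsf G}}
\newcommand{\pl}{p_{\mathrm{lead}}}
\newcommand{\len}{\operatorname{len}}

\begin{document}

\title{Minimum-Distance Decoding under Rare Noise Bursts: Nonlinear Codes Asymptotically Recover the Full Memory Gain, Linear Codes Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study binary additive noise with memory at a receiver that ignores the memory and outputs the codeword nearest in Hamming distance. With this receiver, uniformly random codes reach only the memoryless rate $1-h(p)$, where $p$ is the error rate. We show that, at low noise, the choice of the code alone can recover the loss to first order. For every Gilbert--Elliott channel with $p\le1/4$, the highest achievable rate is within $O(h(p)/\log\log(1/p))$ of the true capacity, uniformly in the channel parameters. For rare independent bursts with a fixed law, of finite mean length and square-integrable weight, the least redundancy is asymptotic to the entropy rate of the noise. The codes are nonlinear and rest on a Behrend-type construction over a real multiquadratic field. We also prove a converse for linear codes under the same decoder, which shows that nonlinearity is necessary as soon as bursts can contain two errors. For rare bursts of $w$ consecutive errors the converse is tight: the least redundancy of linear codes is asymptotically $1/h\big(\frac1{w+1}\big)$ times the entropy rate.
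\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{emory} in additive noise raises capacity. If a binary noise process has error rate $p$ and entropy rate $\Hb$, the capacity is $C=1-\Hb$, while the memoryless channel $W$ with the same error rate supports only $I(W)=1-h(p)$. The difference $I^\dagger=h(p)-\Hb$ is the memory gain. It is substantial when errors come in bursts. For rare bursts with $\bar w$ errors on average, the necessary redundancy falls by a factor of about $\bar w$.

The known ways of collecting this gain put the noise model into the decoder. Mushkin and Bar-David use decision feedback for the Gilbert--Elliott (GE) channel \cite{mushkin}. Polar codes \cite{arikan} work for broad classes of noise with memory, as shown by \c{S}a\c{s}o\u{g}lu and Tal \cite{sasoglu} and by Shuval and Tal \cite{shuval}, and Pfister et al.\ treat Reed--Muller codes on finite-state channels \cite{pfister}. In each case the decoder computes probabilities under the true law of the noise.

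Qi and Wang \cite{qi} point out that receivers are often built as if the noise were memoryless. They suggest that coding, which correlates the transmitted symbols, can make up for this. They support the suggestion with the fact that the average mutual information of the polarized subchannels tends to $C$. Those subchannels, however, are defined through the true joint law, so the decoder to which they refer still uses the memory. The question they raise therefore remains: \textit{if the decoder really treats the noise as memoryless, how much of the memory gain can the code recover?}

This is a problem of mismatched decoding \cite{merhav,csiszar}, studied for channels with memory by Ganti, Lapidoth and Telatar \cite{ganti}. Uniformly random codes recover none of the gain, in analogy with Lapidoth's theorem on Gaussian codebooks \cite{lapidothNN}. Structured ensembles can beat ordinary random coding under mismatch. Examples include multi-letter, parallel and superposition ensembles \cite{csiszar,lapidothMAC,scarlett} and, closest in spirit to our question, the autoregressive codebooks of Huleihel et al.\ for Gaussian intersymbol interference \cite{huleihel}. Single-letter converses for memoryless channels appear in \cite{kangarshahi,somekh}. We know of no earlier determination of the mismatch capacity of the GE channel under a memoryless metric, even to first order at low noise. A gap between linear and nonlinear codes is known for the related Sperner capacity \cite{calderbank}.

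We answer the question to first order for binary additive noise of low error rate. The receiver applies the maximum-likelihood rule of $W$, which is minimum-distance (MD) decoding. The code may depend on the noise statistics. Our results are of two kinds.
\begin{itemize}
\item \textbf{Achievability:} We prove a coding theorem for MD decoding under any stationary mixing noise of small error rate (Theorem~\ref{thm:general}). For every GE channel with $p\le 1/4$, it shows that ignoring the memory costs at most $O(h(p)/\log\log(1/p))$ in rate (Theorem~\ref{thm:GE}). With uniformly random codes the cost can be arbitrarily close to $h(p)$. For rare bursts with a fixed law satisfying mild moment conditions, the least redundancy is $(1+o(1))\Hb$, as it is for a decoder that knows the noise (Theorem~\ref{thm:burst}).
\item \textbf{Limits of linear codes:} We prove a converse for linear codes under MD decoding that holds at every noise level (Theorem~\ref{thm:lin}). For rare bursts that can contain two or more errors, linear codes need more redundancy than $\Hb$ by a constant factor. We find this factor exactly for bursts of $w$ consecutive errors (Theorem~\ref{thm:linburst}). In particular, under MD decoding no polar code recovers the whole gain, whatever its binary kernel, frozen set or interleaver.
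\end{itemize}

The achievability results are existence statements with slowly decaying error terms. We make no claim about complexity or about practical values of $p$.

Our codes use weighted sums of the code bits in an abelian group, as in \cite{constantin}, together with Behrend's convexity argument \cite{behrend}. Convexity fails when some errors turn $0$ into $1$ and others turn $1$ into $0$. The new step is to take the weights in a number field, so that a Galois conjugation chosen after the errors have occurred makes all signs positive. The converse uses the polynomial method of Croot, Lev and Pach \cite{clp} and Ellenberg and Gijswijt \cite{eg}, with an ordering argument of Sawin and Tao \cite{sawintao}. The matching linear codes use the sum-free sets of Lov\'asz and Sauermann \cite{ls}.

Section~\ref{sec:prelim} fixes the setting and states the problems. Section~\ref{sec:ach} treats general codes and Section~\ref{sec:lin} treats linear codes. Section~\ref{sec:ext} discusses extensions and open questions, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

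\emph{Notations:} Logarithms are to base 2, and $[M]=\{1,\dots,M\}$. The vector $(x_a,\dots,x_b)$ is written $x_a^b$, and $|x|$ is the Hamming weight of a binary vector $x$. Addition modulo 2 is denoted by $\oplus$. Sums and inequalities between binary vectors written with $+$ and $\le$ are taken coordinatewise over the integers. We put $\binom{L}{\le b}=\sum_{j\le b}\binom Lj$ and define $\binom{L}{<b}$ likewise. The binary entropy function is $h$. Its inverse $h^{-1}$ takes values in $[0,\frac12]$ and is extended by $h^{-1}(u)=\frac12$ for $u>1$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Decoder and settings}
The channel is $Y_i=X_i\oplus N_i$. The noise $\{N_i\}_{i\in\mathbb Z}$ is binary, independent of the input, stationary and mixing, with $p=\Pr[N_1=1]\in(0,\frac12)$. Mixing is meant in the sense of ergodic theory: any two fixed events become asymptotically independent when one is shifted far from the other. We write $\Hb$ for the entropy rate and put
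\begin{equation}
m=\log(1/p).
\end{equation}

A code of block length $L$ is a set $\mathcal C\subseteq\{0,1\}^L$, and its redundancy is $1-\frac1L\log|\mathcal C|$. A receiver that maximizes $\prod_iW(y_i|x_i)$ over $x\in\mathcal C$ minimizes $|x\oplus y|$. This is the MD decoder.

\begin{definition}
\textit{Let $X$ be uniform on $\mathcal C$ and $Y=X\oplus N_1^L$. An MD error occurs if some $x'\in\mathcal C\setminus\{X\}$ has $|x'\oplus Y|\le|N_1^L|$. Let $r$ be the infimum of all $\rho$ for which there are codes with $L\to\infty$, redundancy at most $\rho$, and MD error probability tending to zero. Let $\rl$ be the same infimum over linear codes.}
\end{definition}

Thus $1-r$ is the mismatch capacity. Breaking ties uniformly at random would not change $r$ or $\rl$, since a tie would then cause an error with probability at least $\frac12$. A coset of a linear code has the same error probability as the code itself.

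We consider two families of noise.

\begin{definition}\label{def:GE}
\textit{In GE noise, $\{S_i\}$ is a stationary, irreducible and aperiodic Markov chain on $\{\mathsf G,\mathsf B\}$. Given the states, the $N_i$ are independent and $N_i=1$ with probability $p_{S_i}$, where $0\le\pG\le\pB\le1$.}
\end{definition}

\begin{definition}\label{def:burst}
\textit{Let $\xi$ be a random finite binary word whose weight $K$ is at least 1, with $\E[\len(\xi)]<\infty$ and $\E[K^2]<\infty$. For $0<\lambda<1$, burst noise is the stationary concatenation of independent words, each of which is the single letter $0$ with probability $1-\lambda$ and a copy of $\xi$ (a burst) with probability $\lambda$. The rare-burst limit is $\lambda\to0$ with the law of $\xi$ fixed.}
\end{definition}

Both families are mixing, as they are functions of aperiodic positive recurrent Markov chains. First-order Markov noise with $\Pr[N_1=1|N_0=0]=\lambda$ and $\Pr[N_1=0|N_0=1]=1/\bar w$ belongs to both. It is GE noise with $\pG=0$ and $\pB=1$, and it is burst noise with $\xi=1^K0$, where $K$ is geometric with mean $\bar w$.

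\subsection{Main problems}
We always have
\begin{equation}\label{eq:chain}
\Hb\le r\le\rl\le h(p).
\end{equation}
The first inequality is Shannon's converse. For the last, there are typically $2^{L(h(p)+o(1))}$ patterns no heavier than the noise, and a random parity-check matrix separates the noise from all of them.

The loss caused by ignoring the memory is $C-(1-r)=r-\Hb$, which lies between $0$ and $I^\dagger$. Our first problem is to locate $r$ in \eqref{eq:chain}. The second is to decide whether $\rl$ behaves like $r$.

The difficulty is that a code of redundancy below $h(p)$ is too dense for the decoder. An average Hamming ball of radius $pL$ contains exponentially many codewords. The code must be arranged so that the particular balls produced by bursty noise contain only one.

\section{Asymptotics of $r$}\label{sec:ach}
We begin by noting that the loss cannot be exactly zero in general. The argument is a simple case of the auxiliary-channel method of \cite{kangarshahi,somekh}.

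\begin{proposition}\label{prop:thin}
\textit{For every noise, $r\ge p$.}
\end{proposition}
\begin{IEEEproof}
Suppose that $x$ is the unique codeword nearest to $x\oplus n$, and let $n'\le n$. Every other codeword $x'$ satisfies $|x'\oplus x\oplus n'|\ge|x'\oplus x\oplus n|-(|n|-|n'|)>|n'|$. A code that is reliable for $N$ is therefore reliable for the noise $N'$ obtained by deleting each error independently with probability $\frac12$. The entropy of $L$ samples of $N'$ is at least their conditional entropy given $N$, which is $pL$. Fano's inequality gives the claim.
\end{IEEEproof}

For Markov noise with $p$ fixed and $\bar w\to\infty$ we have $\Hb\to0$, so the worst-case loss is at least $p$. This is of smaller order than $h(p)\sim p\log(1/p)$. We now show that the first-order part of the loss can be removed.

The idea is to cut the block into short segments and give each segment an address. The errors of a short burst then share one address. We want a check that costs about as many bits as one address and rules out every competing explanation in which these errors sit at other addresses. The required property is the following.

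\begin{definition}\label{def:rigid}
\textit{Let $\mathcal A$ be a finite set of labels, $\mathcal G$ an abelian group, and $g:\mathcal A\times[M]\to\mathcal G$. A nonempty set $\mathcal J\subseteq\mathcal A$ is $V$-rigid if, for every choice of signs $\sigma\in\{\pm1\}^{\mathcal J}$, the map
\begin{equation}\label{eq:signed}
[M]^{\mathcal J}\ni(a_\alpha)_{\alpha\in\mathcal J}\longmapsto\sum_{\alpha\in\mathcal J}\sigma_\alpha\,g(\alpha,a_\alpha)
\end{equation}
takes at most $V$ values, and its value at each constant tuple $(a,\dots,a)$ is taken at no other tuple.}
\end{definition}

Necessarily $V\ge M$, and recording every address separately gives $V=M^{|\mathcal J|}$. The next lemma comes close to the smaller value.

\begin{lemma}\label{lem:galois}
\textit{Let $s,d,M$ be positive integers, $\mathcal A=\F_2^s$ and $D=2^s$. There are $\mathcal G$ and $g$ such that every nonempty linearly independent set $\mathcal J\subseteq\F_2^s$ is $V$-rigid, where}
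\begin{equation}\label{eq:V}
\log V=\Big(1+\frac2d\Big)\log M+12Dds^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $q_1,\dots,q_s$ be the first $s$ primes and $\Pi$ their product. Since $q_u\le2^u$, we have $\log\Pi\le s^2$. For $\alpha\in\F_2^s$ put $\gamma_\alpha=\prod_{u:\alpha_u=1}\sqrt{q_u}>0$. Square roots of distinct squarefree integers are linearly independent over $\mathbb Q$, and
\begin{equation}\label{eq:mult}
\gamma_\alpha\gamma_{\alpha'}=\kappa_{\alpha,\alpha'}\,\gamma_{\alpha\oplus\alpha'}\quad\text{with an integer }1\le\kappa_{\alpha,\alpha'}\le\Pi .
\end{equation}
Hence the $\gamma_\alpha$ form a $\mathbb Z$-basis of a ring $\mathcal O\subset\mathbb R$. Let $\|v\|$ be the largest absolute value of a coordinate of $v\in\mathcal O$ in this basis. By \eqref{eq:mult}, $\|\gamma_\alpha v\|\le\Pi\|v\|$ and $\|v^2\|\le D\Pi\|v\|^2$.

Let $B=\lceil M^{1/(Dd)}\rceil$. Assign to the addresses $a\in[M]$ distinct vectors $(v_1(a),\dots,v_d(a))\in\mathcal O^d$ whose $Dd$ coordinates lie in $\{0,\dots,B-1\}$. Take $\mathcal G=\mathcal O^{d+1}$ and
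\begin{equation}
g(\alpha,a)=\gamma_\alpha\cdot\Big(v_1(a),\dots,v_d(a),\ \sum_{j=1}^dv_j(a)^2\Big).
\end{equation}

We first count values. As $|\mathcal J|\le s$, the first $d$ components of \eqref{eq:signed} have norm at most $s\Pi B$, and the last has norm at most $sdD\Pi^2B^2$. The number of values is therefore at most
\[
(3s\Pi B)^{Dd}\,(3sdD\Pi^2B^2)^{D}.
\]
We have $\log B\le1+\frac{\log M}{Dd}$ and $\log(3s)\le2s^2$. So the logarithm of the first factor is at most $\log M+4Dds^2$, and that of the second is at most $\frac2d\log M+8Dds^2$. This gives \eqref{eq:V}.

Now suppose that $(a_\alpha)$ and $(a,\dots,a)$ give the same value. Put $\delta_{\alpha,j}=v_j(a_\alpha)-v_j(a)$, so that
\[
\delta_{\alpha,j}^2=v_j(a_\alpha)^2-v_j(a)^2-2v_j(a)\,\delta_{\alpha,j}.
\]
Multiply by $\sigma_\alpha\gamma_\alpha$ and sum over $\alpha$ and $j$. Equality of the $d+1$ components yields
\begin{equation}\label{eq:indef}
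\sum_{\alpha\in\mathcal J}\sigma_\alpha\gamma_\alpha\sum_{j=1}^d\delta_{\alpha,j}^2=0 .
\end{equation}
Since $\mathcal J$ is linearly independent, there is $\tau\in\F_2^s$ with $(-1)^{\langle\tau,\alpha\rangle}=\sigma_\alpha$ for all $\alpha\in\mathcal J$. By \eqref{eq:mult}, the $\mathbb Z$-linear map $\psi$ given by $\psi(\gamma_\alpha)=(-1)^{\langle\tau,\alpha\rangle}\gamma_\alpha$, $\alpha\in\F_2^s$, is a ring automorphism of $\mathcal O$. Applying it to \eqref{eq:indef} gives
\[
\sum_{\alpha\in\mathcal J}\gamma_\alpha\sum_{j=1}^d\psi(\delta_{\alpha,j})^2=0 .
\]
Every term is a nonnegative real number. Thus every $\psi(\delta_{\alpha,j})$ vanishes, hence so does every $\delta_{\alpha,j}$, and $a_\alpha=a$ for all $\alpha\in\mathcal J$.
\end{IEEEproof}

We now lay such checks over a block. Fix positive integers $\ell,M,\Delta,k$, a map $g$ as in Definition~\ref{def:rigid} with $|\mathcal A|=D$, and $V\ge1$. Let $L$ be a multiple of $\ell M\Delta$.
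\begin{itemize}
\item The positions are cut into consecutive \emph{segments} of length $\ell$, numbered from $0$.
\item The segment with number $fM\Delta+(a-1)\Delta+u$, where $a\in[M]$ and $0\le u<\Delta$, belongs to the \emph{group} $(f,u)$ and has \emph{address} $a$. A group thus consists of $M$ segments at spacing $\Delta$. We write $a(i)$ for the address of the segment containing position $i$.
\item Each position $i$ carries a label $\alpha_i\in\mathcal A$. A \emph{cell} is the set of positions with a given group and a given label. There are $\Gamma=DL/(\ell M)$ cells, some possibly empty.
\end{itemize}
For $x\in\{0,1\}^L$, viewed as an integer vector, define
\begin{equation}
F_1(x)=\Big(\sum_{i\in\mathrm{cell}}x_i\Big)_{\mathrm{cells}},\qquad
F_2(x)=\Big(\sum_{i\in\mathrm{group}}x_i\,g(\alpha_i,a(i))\Big)_{\mathrm{groups}},\qquad
F_3(x)=x .
\end{equation}

Given a noise pattern, call a segment \emph{admissible} if it contains between $1$ and $k$ errors, and their labels are distinct and form a $V$-rigid set. Call a group \emph{regular} if exactly one of its segments contains errors and that segment is admissible.

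\begin{lemma}\label{lem:lists}
\textit{Let $x,n\in\{0,1\}^L$ and $y=x\oplus n$. Suppose that $n$ has $t$ errors, $A$ regular groups, and $b$ errors outside the regular groups. For $j=1,2,3$ let
\[
\mathcal L_j=\{F_j(x'):\ |x'\oplus y|\le t\ \text{ and }\ F_u(x')=F_u(x)\text{ for all }u<j\}.
\]
Then
\begin{equation}\label{eq:lists}
|\mathcal L_1|\le2^t\binom{\Gamma+t}{t},\qquad
|\mathcal L_2|\le\binom{L}{\le b}V^{A},\qquad
|\mathcal L_3|\le\binom{L}{\le b}\ell^{\,t}M^{kb}.
\end{equation}
If $\mathcal G$ is a vector space over $\F_2$, the same bounds hold with $F_1$ reduced modulo 2.}
\end{lemma}
\begin{IEEEproof}
Put $\sigma_i=1-2y_i$. If $x'$ differs from $y$ exactly on the set $E'$, then $x'_i-y_i=\sigma_i\one\{i\in E'\}$. For $|E'|\le t$, the vector $F_1(x')-F_1(y)\in\mathbb Z^\Gamma$ has absolute values summing to at most $t$. Counting absolute values and signs gives the first bound.

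Assume next that $F_1(x')=F_1(x)$. Let $i$ be an error in a regular group. It is the only error in its cell, so the signs $\sigma_j$ of the elements $j$ of $E'$ in that cell sum to $\sigma_i$. We can therefore choose a \emph{partner} $i'\in E'$ in the same cell with $\sigma_{i'}=\sigma_i$. The $t-b$ partners lie in different cells and are distinct. The rest of $E'$ is a set $E''$ of size at most $b$, for which there are at most $\binom L{\le b}$ choices.

Fix $E''$. The component of $F_2(x')-F_2(y)$ at a group equals the contribution of $E''$ plus, if the group is regular, the sum
\begin{equation}\label{eq:partner}
\sum_{i}\sigma_i\,g(\alpha_i,a(i'))
\end{equation}
over the errors $i$ of that group. The labels and signs in \eqref{eq:partner} do not depend on $x'$, so it takes at most $V$ values. This gives the second bound.

Assume in addition that $F_2(x')=F_2(x)$. In a regular group disjoint from $E''$, the sum \eqref{eq:partner} then equals $\sum_i\sigma_ig(\alpha_i,a)$, where $a$ is the common address of the errors. By rigidity, each partner lies in the same segment as its error, which leaves at most $\ell$ choices for it. At most $b$ regular groups meet $E''$. They contain at most $kb$ errors, and each of their partners has at most $\ell M$ choices. Since $E'$ determines $x'$, the third bound follows.

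Suppose finally that $\mathcal G$ is an $\F_2$-space and $F_1$ is reduced modulo 2. The first list can only shrink. The cell of an error in a regular group contains an odd number of elements of $E'$, and any of them can serve as the partner, because signs have no effect in $\mathcal G$. The rest is unchanged.
\end{IEEEproof}

Hashing the three statistics separately turns these bounds into a code. From now on,
\begin{equation}
\omega=N_1+\dots+N_\ell
\end{equation}
denotes the number of errors in the first segment.

\begin{proposition}\label{prop:code}
\textit{Fix $\ell,M,k,g,V$. Let the labels be either i.i.d.\ uniform and independent of the input and the noise, or deterministic with period dividing $\ell$. Suppose that $\beta\in(0,\frac12)$ satisfies
\begin{equation}\label{eq:beta}
\beta\ge\frac1\ell\,\E\big[\omega\,\one\{\text{the first segment is not admissible}\}\big]+2(M-1)\ell p^2 .
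\end{equation}
Then
\begin{equation}\label{eq:master}
r\le p\log\ell+\frac{\Pr[\omega\ge1]}{\ell}\log V+p\log\Big(2e\Big(1+\frac{D}{p\ell M}\Big)\Big)+2h(\beta)+k\beta\log M .
\end{equation}
If $\mathcal G$ is a finite-dimensional vector space over $\F_2$, the same bound holds for $\rl$.}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:code}.
\end{IEEEproof}

Combining Proposition~\ref{prop:code} with Lemma~\ref{lem:galois} gives the general coding theorem.

\begin{theorem}\label{thm:general}
\textit{There are absolute constants $c,p_0>0$ with the following property. Let the noise be stationary and mixing with $p\le p_0$, and put $k=\lfloor\frac18\log m\rfloor$. For every integer $1\le\ell\le1/p$,}
\begin{equation}\label{eq:general}
r\le p\log\ell+\frac{\Pr[\omega\ge1]}{\ell}\log\frac1{p\ell}+c\,\frac{km}{\ell}\,\E\big[\omega\one\{\omega>k\}\big]+c\,p\,m^{9/10}.
\end{equation}
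\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:code}.
\end{IEEEproof}

\textbf{Remark 1:} The memoryless redundancy can be written as
\[
h(p)=p\log\ell+\frac{\E[\omega]}{\ell}\log\frac1{p\ell}+O(p).
\]
Up to its last two terms, \eqref{eq:general} replaces $\E[\omega]$ by $\Pr[\omega\ge1]$. The location of a corrupted segment is paid for once, although the decoder treats the errors in it as unrelated.

For our two families of noise, this bound matches the entropy rate to first order.

\begin{theorem}\label{thm:GE}
\textit{There is an absolute constant $c'$ such that every GE noise with $p\le1/4$ satisfies}
\begin{equation}\label{eq:GE}
0\le r-\Hb\le\frac{c'\,h(p)}{\log\log(1/p)} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:GE}.
\end{IEEEproof}

\textbf{Remark 2:} Equivalently, MD decoding achieves the rate $I(W)+I^\dagger-o(h(p))$ as $p\to0$, uniformly in the transition probabilities and in $\pG,\pB$. At error rate $p$, the supremum of $I^\dagger$ over GE channels is $h(p)$. By Proposition~\ref{prop:thin} and Theorem~\ref{thm:GE}, the supremum of the part that no code can recover lies between $p$ and $c'h(p)/\log\log(1/p)$.

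For burst noise we need lower bounds on several entropy rates. Let $\theta_j=\Pr[K\ge j]$, and let $\mu=1-\lambda+\lambda\E[\len(\xi)]\ge1$ be the mean word length. A burst starts at a given position with probability $\lambda/\mu$, so $p=\lambda\E[K]/\mu$.

\begin{lemma}\label{lem:ent}
\textit{For burst noise, let $N^{(j)}$ be the binary process that marks the $j$-th error of every burst with at least $j$ errors, and let $H_j$ be its entropy rate. Then}
\begin{equation}
H_j\ge\frac{\lambda\theta_j}{\mu}\log\frac1\lambda\quad(j\ge1),\qquad\Hb\ge\frac\lambda\mu\log\frac1\lambda-p .
\end{equation}
\end{lemma}
\begin{IEEEproof}
A given position is marked with probability $\lambda\theta_j/\mu\le\lambda$. Condition on everything up to the end of the word containing a marked position. A given later position $i$ is then marked with probability at most
\[
\sum_{u\ge0}\Pr[\text{a later word starts at }i-u]\cdot\lambda\Pr[\text{the $j$-th one of $\xi$ is its letter number }u+1]\le\lambda ,
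\]
where the first factor is a conditional probability. Hence the first $L$ samples of $N^{(j)}$ equal a given $z$ with probability at most $\lambda^{|z|}$. Taking the expectation of the negative logarithm gives the first bound. Given $N_1^L$, the first $L$ samples of $N^{(1)}$ have at most $2^{|N_1^L|}$ possible values. Thus $H_1\le\Hb+p$, which gives the second bound.
\end{IEEEproof}

\begin{theorem}\label{thm:burst}
\textit{For the burst noise of Definition~\ref{def:burst}, in the rare-burst limit,}
\begin{equation}
r\sim\Hb\sim\lambda\log\frac1\lambda,\qquad\text{\textit{whereas}}\qquad h(p)\sim\E[K]\,\lambda\log\frac1\lambda .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:burst}.
\end{IEEEproof}

\textbf{Remark 3:} If $\E[K]>1$, the recovered fraction $(h(p)-r)/I^\dagger$ of the memory gain tends to 1. In this limit the suggestion of \cite{qi} is correct in its literal form: the code makes up for a decoder that knows nothing about the memory.

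\section{Characteristics of $\rl$}\label{sec:lin}

\subsection{Lower bound on $\rl$}
Let $\mathbf P$ be an $R\times L$ binary parity-check matrix. Call $z\in\{0,1\}^L$ a \emph{unique leader} if every $z'\ne z$ with $\mathbf Pz'=\mathbf Pz$ has $|z'|>|z|$. MD decoding succeeds exactly when the noise is a unique leader. Counting syndromes limits the entropy of the noise. The next lemma limits the entropies of the noise and of its pieces jointly.

\begin{lemma}\label{lem:slice}
\textit{Let $d_0,\dots,d_J$ be nonnegative integers with $d_0+\dots+d_J>R$. There are sets $\mathcal E_0,\dots,\mathcal E_J\subseteq\{0,1\}^L$ with $|\mathcal E_j|\le\binom{R}{<d_j}$ such that the following holds. Whenever $z_0$ is a unique leader and $z_1,\dots,z_J\in\{0,1\}^L$ satisfy $z_1+\dots+z_J\le z_0$, we have $z_j\in\mathcal E_j$ for some $j\in\{0,\dots,J\}$.}
\end{lemma}
\begin{IEEEproof}
Define $\nu(z)=\sum_{i=1}^Lz_i(1+2^{-i})$. This function is injective on $\{0,1\}^L$, it satisfies $\nu(z\oplus z')\le\nu(z)+\nu(z')$, and $|z|<|z'|$ implies $\nu(z)<\nu(z')$. In particular, a unique leader minimizes $\nu$ in its coset.

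Let $\Psi_j(z)$ be the vector over $\F_2$ that lists all multilinear monomials of degree less than $d_j$, evaluated at $\mathbf Pz$. It has $\binom R{<d_j}$ entries. For $j\ge1$, list all of $\{0,1\}^L$ in increasing order of $\nu$. For $j=0$, list the unique leaders in decreasing order of $\nu$. Let $\mathcal E_j$ consist of those $z$ in the $j$-th list for which $\Psi_j(z)$ is outside the span of the vectors $\Psi_j(z')$ with $z'$ earlier in the list. The vectors $\Psi_j(z)$, $z\in\mathcal E_j$, are linearly independent, which gives the size bound.

Suppose that $z_0,\dots,z_J$ are as in the statement and $z_j\notin\mathcal E_j$ for all $j$. For each $j$ there is then a set $\mathcal S_j$, consisting of $z_j$ and some earlier elements of the $j$-th list, with
\begin{equation}\label{eq:vanish}
\sum_{z\in\mathcal S_j}\Psi_j(z)=0\quad\text{over }\F_2 .
\end{equation}
Put $z_*=z_0-(z_1+\dots+z_J)\in\{0,1\}^L$. Let $\Theta$ be the number of tuples $(z'_0,\dots,z'_J)\in\mathcal S_0\times\dots\times\mathcal S_J$ with
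\begin{equation}\label{eq:synd}
\mathbf Pz'_0=\mathbf P(z'_1\oplus\dots\oplus z'_J\oplus z_*).
\end{equation}

Over $\F_2$, the indicator of \eqref{eq:synd} is
\[
\prod_{u=1}^R\Big(1+(\mathbf Pz_*)_u+\sum_{j=0}^J(\mathbf Pz'_j)_u\Big).
\]
This is a multilinear polynomial of degree at most $R$ in the entries of $\mathbf Pz'_0,\dots,\mathbf Pz'_J$. Each of its monomials has degree less than $d_j$ in $\mathbf Pz'_j$ for some $j$, and so sums to zero over the product set by \eqref{eq:vanish}. Hence $\Theta$ is even.

On the other hand, every tuple counted by $\Theta$ satisfies
\[
\nu(z_0)\overset{(a)}{\le}\nu(z'_0)\overset{(b)}{\le}\nu(z'_1\oplus\dots\oplus z'_J\oplus z_*)\le\sum_{j=1}^J\nu(z'_j)+\nu(z_*)\overset{(c)}{\le}\sum_{j=1}^J\nu(z_j)+\nu(z_*)=\nu(z_0).
\]
Here $(a)$ and $(c)$ follow from the order of the lists, and $(b)$ holds because $z'_0$ is a unique leader. Equality holds throughout, so $z'_j=z_j$ for every $j$. This tuple does satisfy \eqref{eq:synd}. Thus $\Theta=1$, a contradiction.
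\end{IEEEproof}

\begin{theorem}\label{thm:lin}
\textit{Let $N^{(1)},\dots,N^{(J)}$ be stationary ergodic binary processes, defined jointly with the noise, such that $N^{(1)}_i+\dots+N^{(J)}_i\le N_i$ for all $i$. Let $H_1,\dots,H_J$ be their entropy rates, and let $H_0=\Hb$. Then}
\begin{equation}\label{eq:lin}
\sum_{j=0}^Jh^{-1}\Big(\frac{H_j}{\rl}\Big)\le1 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lin}.
\end{IEEEproof}

\textbf{Remark 4:} Theorem~\ref{thm:lin} does not assume that $p$ is small. Its proof also gives a strong converse. If \eqref{eq:lin} fails with $\rho$ in place of $\rl$, then the MD error probability tends to 1 along every sequence of linear codes with $L\to\infty$ and redundancy at most $\rho$.

\subsection{Cost of linearity under rare bursts}
For a burst law as in Definition~\ref{def:burst}, let $\rho^*\ge1$ be the solution of
\begin{equation}\label{eq:rho}
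h^{-1}\Big(\frac1\rho\Big)+\sum_{j\ge1}h^{-1}\Big(\frac{\theta_j}{\rho}\Big)=1 .
\end{equation}
Since $h^{-1}(u)\le u/2$ and $\sum_j\theta_j=\E[K]<\infty$, the left side is continuous on $[1,\infty)$ and decreases strictly to $0$. At $\rho=1$ it equals $1+\sum_{j\ge2}h^{-1}(\theta_j)$. So $\rho^*$ is well defined, and $\rho^*>1$ exactly when $\Pr[K\ge2]>0$.

The matching construction uses the following result. It is the binary case of \cite[Theorem~1.3]{ls}, where the growth constant is written as $\min_{0<\gamma<1}(1+\gamma)\gamma^{-1/(w+1)}$, which equals $2^{h(1/(w+1))}$. The case $w=2$ is due to Fu and Kleinberg \cite{fk}.

\begin{lemma}[\cite{ls}]\label{lem:LS}
\textit{Fix $w\ge2$. For every $u$ there are $M\ge2^{h(1/(w+1))(u-O(\sqrt u))}$ and vectors $x_{j,a}\in\F_2^u$, for $j\in[w+1]$ and $a\in[M]$, such that $x_{1,a_1}\oplus\dots\oplus x_{w+1,a_{w+1}}=0$ if and only if $a_1=\dots=a_{w+1}$. The implied constant depends on $w$.}
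\end{lemma}

\begin{theorem}\label{thm:linburst}
\textit{For the burst noise of Definition~\ref{def:burst},
\begin{equation}\label{eq:liminf}
\liminf_{\lambda\to0}\frac{\rl}{\Hb}\ge\rho^* .
\end{equation}
If $\xi$ is the word of $w\ge2$ consecutive ones, then}
\begin{equation}\label{eq:exact}
\lim_{\lambda\to0}\frac{\rl}{\Hb}=\rho^*=\frac1{h\big(\frac1{w+1}\big)} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lin}.
\end{IEEEproof}

\begin{example}
\textit{For rare bursts of $w$ consecutive errors, Theorems~\ref{thm:burst} and~\ref{thm:linburst} determine every term of \eqref{eq:chain} to first order. The limiting ratios to $\Hb$ are as follows.}
\begin{center}
\begin{tabular}{l|ccccc}
$w$ & 2 & 3 & 7 & 15 & 31\\ \hline
uniformly random codes, $h(p)/\Hb$ & 2 & 3 & 7 & 15 & 31\\
best linear codes, $\rl/\Hb$ & 1.09 & 1.23 & 1.84 & 2.96 & 4.98\\
best codes, $r/\Hb$ & 1 & 1 & 1 & 1 & 1
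\end{tabular}
\end{center}
\end{example}

For large $w$, the best linear codes thus divide the memoryless redundancy by about $\log w$, while the best nonlinear codes divide it by $w$.

\begin{example}
\textit{Consider first-order Markov noise with a fixed mean run length $\bar w\ge6$ and $\lambda\to0$. Here $\theta_j=(1-1/\bar w)^{j-1}\ge\frac12$ for $j\le\lceil\bar w/2\rceil$. Keeping only these terms in \eqref{eq:rho} gives $h^{-1}(1/(2\rho^*))\le2/\bar w$, that is, $\rho^*\ge1/(2h(2/\bar w))$. Linear codes therefore need at least a constant times $\bar w/\log\bar w$ as much redundancy as the best codes.}
\end{example}

\textbf{Remark 5:} With a matched decoder, linear codes achieve capacity on all these channels. Both the channel and the Hamming metric are invariant under translation. Even so, linear codes fail to achieve the mismatch capacity, and the ratio $\rl/r$ is unbounded over first-order Markov noise.

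\section{Extensions and Future Directions}\label{sec:ext}

\subsection{General cases}
\subsubsection{Hard decisions under real noise}
Let antipodal symbols be sent through real additive noise that is stationary and mixing, and let the receiver take symbolwise hard decisions before MD decoding. This covers mixing impulsive models such as the Student Markov noise discussed in \cite{qi}. The errors now depend on the input. Under i.i.d.\ uniform input, however, the error sequence is a symbolwise function of a mixing process, and so is stationary and mixing. Lemma~\ref{lem:lists} holds for every pair $(x,n)$, and the nonlinear part of Proposition~\ref{prop:code} never uses independence between input and errors. Theorem~\ref{thm:general} therefore holds as stated, with $N$ taken to be this error sequence.

\subsubsection{Position-dependent weights}
Theorem~\ref{thm:lin} remains true if the decoder minimizes $\sum_ic_i(x_i\oplus y_i)$, for any weights $c_i>0$ fixed together with the code. In Lemma~\ref{lem:slice}, define unique leaders by this weighted sum and take $\nu(z)=\sum_iz_i(c_i+\epsilon2^{-i})$ with $\epsilon>0$ small enough. The proof is otherwise the same.

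\subsection{Future research directions}
\subsubsection{The residual loss}
The worst-case loss over GE channels lies between $p$ and $c'h(p)/\log\log(1/p)$. The double logarithm appears because a field of degree $D$ offers only $D$ sign patterns, so one check handles $O(\log D)$ errors. We do not know whether this limitation is intrinsic. We also do not know whether Theorem~\ref{thm:GE} extends, uniformly in the parameters, to hidden Markov noise with more than two states.

\subsubsection{Other memory-ignoring receivers}
Successive cancellation with memoryless likelihoods is a different rule from MD decoding, and Theorem~\ref{thm:lin} does not apply to it. Our results also leave open the case of soft outputs, where a competing codeword can lower its metric by moving an error to a less reliable position.

\section{Conclusion}\label{sec:concl}
For GE noise of small error rate and for rare bursts, a receiver that ignores the noise memory and decodes by minimum distance loses nothing to first order, provided that the code is designed for the noise. For rare bursts that can contain more than one error, such a code must be nonlinear. For rare bursts of $w$ consecutive errors, linearity multiplies the least redundancy by exactly $1/h(\frac1{w+1})$ in the limit.

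\appendices

\section{Proofs of Proposition \ref{prop:code} and Theorem \ref{thm:general}}\label{app:code}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Proposition \ref{prop:code}}
\emph{Typical patterns.} Let $\omega_j$ be the number of errors in segment $j$. By mixing, $\E[\omega_0\omega_j]\to(p\ell)^2$ as $j\to\infty$. Choose $\Delta$ such that $\E[\omega_0\omega_j]\le2(p\ell)^2$ for all $j\ge\Delta$.

An error lies outside the regular groups only if its segment is not admissible, or another segment of its group contains an error. The expected number of errors of the second kind in a segment is at most $2(M-1)(p\ell)^2$. In the notation of Lemma~\ref{lem:lists}, condition \eqref{eq:beta} therefore gives $\E[b]\le\beta L$. Also $\E[t]=pL$ and $\E[A]\le\eta L$, where $\eta=\Pr[\omega\ge1]/\ell$.

Each of $t,A,b$ is a sum, over consecutive frames of $\ell M\Delta$ positions, of one fixed function of the noise and labels in the frame. The sequence of frames is stationary and mixing for either kind of labels. By the ergodic theorem, $t/L$, $A/L$ and $b/L$ converge in probability to their means. Fix $\epsilon>0$ and put $R_j=\lceil L(\rho_j+2\epsilon)\rceil$, where
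\begin{align*}
\rho_1&=p\log\Big(2e\Big(1+\frac D{p\ell M}\Big)\Big),\\
\rho_2&=h(\beta)+\eta\log V,\\
\rho_3&=h(\beta)+p\log\ell+k\beta\log M .
\end{align*}
Let $X$ be uniform on $\{0,1\}^L$ and $Y=X\oplus N_1^L$. We apply Lemma~\ref{lem:lists} together with $\binom{\Gamma+t}t\le(e(1+\Gamma/t))^t$ and $\binom L{\le b}\le2^{Lh(b/L)}$ for $b\le L/2$. With probability tending to 1,
\begin{equation}\label{eq:typ}
|\mathcal L_j|\le2^{L(\rho_j+\epsilon)},\qquad j=1,2,3 .
\end{equation}

\emph{Hashing.} Let $\phi_j$ be a uniformly random function from the range of $F_j$ to $\{0,1\}^{R_j}$, chosen independently of the input and the noise. Put
\[
\Phi(x)=\big(\phi_1(F_1(x)),\ \phi_2(F_2(x)),\ \phi_3(F_3(x))\big).
\]
Let $\mathcal B$ be the event that some $x'\ne X$ has $|x'\oplus Y|\le t$ and $\Phi(x')=\Phi(X)$. For such an $x'$, let $j$ be the least index with $F_j(x')\ne F_j(X)$. It exists because $F_3$ is the identity. Then $F_j(x')$ is an element of $\mathcal L_j\setminus\{F_j(X)\}$ with the same image under $\phi_j$ as $F_j(X)$. The lists do not depend on the $\phi_j$, so \eqref{eq:typ} and a union bound give
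\[
\Pr[\mathcal B]\le o(1)+3\cdot2^{-\epsilon L}=:\epsilon_L\to0 .
\]

\emph{Choice of the code.} Fix labels and hash functions for which $\Pr[\mathcal B]\le\epsilon_L$, and let $R=R_1+R_2+R_3$. The level sets of $\Phi$ partition $\{0,1\}^L$ into at most $2^R$ codes. Given that $X$ lies in one of them, $X$ is uniform on it and $\mathcal B$ is its MD error event. The codes with fewer than $2^{L-R-1}$ words have total probability at most $\frac12$. By Markov's inequality, those with error probability above $3\epsilon_L$ have total probability at most $\frac13$. Some code therefore has at least $2^{L-R-1}$ words and error probability at most $3\epsilon_L$. Hence $r\le\rho_1+\rho_2+\rho_3+6\epsilon$, and letting $\epsilon\to0$ gives \eqref{eq:master}.

\emph{Linear case.} If $\mathcal G$ is a finite-dimensional $\F_2$-space, reduce $F_1$ modulo 2. Then $F_1,F_2,F_3$ are linear over $\F_2$. Take the $\phi_j$ to be uniformly random linear maps. Two distinct arguments still collide with probability $2^{-R_j}$, so the argument goes through. The level sets of $\Phi$ are now cosets of a linear code, which has the same size and error probability as each of them. \hfill$\blacksquare$

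\subsection{Theorem \ref{thm:general}}
All implied constants here are absolute. Take $p_0$ small enough that $k\ge1$ and $p_0<\frac14$. Apply Lemma~\ref{lem:galois} with
\[
s=2k,\qquad D=4^k\le m^{1/4},\qquad d=\lceil m^{1/4}\rceil,\qquad M=\Big\lceil\frac1{p\ell D}\Big\rceil,
\]
and use i.i.d.\ uniform labels. Since $p\ell\le1$ and $D\ge2$, we have $M\le1/(p\ell)$, and so $\log M\le m$. By \eqref{eq:V},
\begin{equation}\label{eq:Vfinal}
\log V\le\log\frac1{p\ell}+O(m^{3/4}).
\end{equation}

A list of at most $k$ independent uniform vectors in $\F_2^{2k}$ is linearly dependent with probability at most $2^k/4^k=2^{-k}$. A segment with between $1$ and $k$ errors thus fails to be admissible with probability at most $2^{-k}$. Moreover, $2(M-1)\ell p^2\le2p/D\le2^{-k}p$. Condition \eqref{eq:beta} therefore holds with
\[
\beta=\frac1\ell\E[\omega\one\{\omega>k\}]+2^{1-k}p\le2p<\tfrac12 .
\]
As $\beta\ge2^{1-k}p$, we have $h(\beta)\le\beta\log(e/\beta)\le\beta(m+k+1)$. The last two terms of \eqref{eq:master} are thus $O(km\beta)$. Since $2^{-k}\le2m^{-1/8}$,
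\begin{equation}\label{eq:small}
km\,2^{-k}p=O(p\,m^{9/10}).
\end{equation}
The third term of \eqref{eq:master} is $O(pk)$, because $D/(p\ell M)\le D^2$. Finally, $\Pr[\omega\ge1]/\ell\le p$, so the error term in \eqref{eq:Vfinal} contributes $O(pm^{3/4})$. Adding these estimates gives \eqref{eq:general}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:GE}}\label{app:GE}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

Let $k=\lfloor\frac18\log m\rfloor$. Since $r-\Hb\le h(p)$, by enlarging $c'$ we may assume that $p\le p_0$ and $k\ge20$. As $pm\le h(p)$, it suffices to prove $r-\Hb=O(pm/k)$ with an absolute constant.

Every pattern $n$ has probability at most $\pB^{|n|}$, so $\Hb\ge p\log(1/\pB)$. If $\pB\le kp$, then
\[
r-\Hb\le p\log\frac ep-p\log\frac1{kp}=p\log(ek)=O(pm/k).
\]
Assume from now on that $\pB>kp$. Then $\Pr[S_0=\mathsf B]\le p/\pB<\frac12$, and so for every $v\ge0$,
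\begin{equation}\label{eq:fromG}
\Pr[N_v=1\mid S_0=\mathsf G]\le\frac{p}{\Pr[S_0=\mathsf G]}\le2p .
\end{equation}
Call an error at time $i$ a \emph{follower} if the preceding error occurs at a time $j$ with $S_j=\dots=S_i=\mathsf B$. Otherwise call it a \emph{leading error}. Let $\pl$ be the probability of a leading error at a given time.

\emph{Lower bound on $\Hb$.} Condition on the states and the noise up to a time $j$ at which an error occurs, and fix $i>j$. The probability that the next error occurs at $i$ and is a follower is at most $\pB$. For it to be a leading error at $i$, the chain must visit $\mathsf G$ in $[j,i]$. Condition further on the states up to the first such visit. By the Markov property and \eqref{eq:fromG}, the probability that $N_i=1$ is then at most $2p$.

Consider the first $L$ noise samples together with the types of their errors. Apply these two bounds to every error except the first. The negative logarithm of the probability of an outcome with $t_1$ followers and $t_2$ leading errors is then at least
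\[
t_1\log\frac1{\pB}+t_2\log\frac1{2p}-m .
\]
Given the noise samples, the types have entropy at most $pL$. Taking expectations and letting $L\to\infty$,
\begin{equation}\label{eq:GElow}
\Hb\ge(p-\pl)\log\frac1{\pB}+\pl\log\frac1{2p}-p\ \ge\ p\log\frac1{\pB}+\pl\log\frac{\pB}p-2p .
\end{equation}

\emph{Upper bound on $r$.} Take $\ell=\lfloor k/(10\pB)\rfloor$. Then
\begin{equation}\label{eq:ell}
\frac1{\pB}\le\frac k{20\pB}\le\ell\le\frac k{10\pB}\le\frac1p .
\end{equation}
If $\omega\ge1$, the first error in $[1,\ell]$ is either a leading error or a follower whose predecessor lies at a time $j\le0$. For given $j<i$, the probability of a follower at $i$ with predecessor at $j$ is at most $p(1-\pB)^{i-j-1}\pB$. There are $u$ pairs with $j\le0<i$ and $i-j=u$. Hence
\begin{equation}\label{eq:active}
\frac{\Pr[\omega\ge1]}\ell\le\pl+\frac p\ell\sum_{u\ge1}u(1-\pB)^{u-1}\pB=\pl+\frac p{\ell\pB}\le\pl+\frac{20p}k .
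\end{equation}
Any $k+1$ given positions are all in error with probability at most $p\,\pB^k$. Also $\omega\one\{\omega>k\}\le(k+1)\binom\omega{k+1}$. Therefore
\begin{equation}\label{eq:over}
\frac1\ell\E[\omega\one\{\omega>k\}]\le\binom{\ell-1}kp\,\pB^k\le p\Big(\frac{e\ell\pB}k\Big)^k\le2^{-k}p .
\end{equation}
By \eqref{eq:ell}, $\log\ell\le\log(k/\pB)$ and $0\le\log\frac1{p\ell}\le\log\frac{\pB}p\le m$. Substituting these bounds, \eqref{eq:active} and \eqref{eq:over} in Theorem~\ref{thm:general}, and using \eqref{eq:small}, we obtain
\[
r\le p\log\frac1{\pB}+\pl\log\frac{\pB}p+p\log k+\frac{20pm}k+O(pm^{9/10}).
\]
Subtracting \eqref{eq:GElow} gives $r-\Hb=O(pm/k)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:burst}}\label{app:burst}
\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}

As $\lambda\to0$ we have $\mu\to1$, $p\sim\lambda\E[K]$ and $m\sim\log(1/\lambda)$. This gives the claim about $h(p)$. By Lemma~\ref{lem:ent} and \eqref{eq:chain}, $r\ge\Hb\ge(1-o(1))\lambda m$. It remains to show that $r\le(1+o(1))\lambda m$.

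Apply Theorem~\ref{thm:general} with $\ell=\lceil m\rceil$, and note that $k\to\infty$. The expected number of bursts that meet $[1,\ell]$ is $\frac\lambda\mu(\ell+\E[\len(\xi)]-1)$. Since $\ell\to\infty$,
\begin{equation}\label{eq:eta}
\frac{\Pr[\omega\ge1]}\ell\le(1+o(1))\lambda .
\end{equation}

Condition on the word that covers a given position $i\in[1,\ell]$ and on its location. The words before and after it are independent and have their original law. Another burst can meet $[1,\ell]$ only if one of the $\ell$ preceding or $\ell$ following words is a burst. This has probability at most $2\ell\lambda$, so
\begin{equation}\label{eq:two}
\frac1\ell\,\E\big[\omega\,\one\{\text{two or more bursts meet }[1,\ell]\}\big]\le2\ell\lambda p .
\end{equation}
If $\omega>k$ and only one burst meets the segment, that burst has weight above $k$. Hence
\[
\frac k\ell\,\E[\omega\one\{\omega>k\}]\le\lambda k\,\E[K\one\{K>k\}]+2k\ell\lambda p\le\lambda\,\E[K^2\one\{K>k\}]+2k\ell\lambda p=o(\lambda).
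\]
The third term of \eqref{eq:general} is therefore $o(\lambda m)$, and so are the first and the last. By \eqref{eq:eta}, the second is at most $(1+o(1))\lambda m$. \hfill$\blacksquare$

\section{Proofs of Theorems \ref{thm:lin} and \ref{thm:linburst}}\label{app:lin}
\setcounter{equation}{0}
\renewcommand{\theequation}{D.\arabic{equation}}

\subsection{Theorem \ref{thm:lin}}
Write $N^{(0)}=N$. Let $\rho>0$ satisfy $\sum_jh^{-1}(H_j/\rho)>1$. Choose $\delta_j\in[0,\frac12)$ with $\sum_j\delta_j>1$, such that $\delta_j=0$ when $H_j=0$ and $\rho h(\delta_j)<H_j$ otherwise.

Consider linear codes with $L\to\infty$ and redundancy at most $\rho$. Adding zero rows if needed, we may take their parity-check matrices to have $R=\lfloor\rho L\rfloor$ rows. Apply Lemma~\ref{lem:slice} with $d_j=\lceil\delta_jR\rceil$. If $H_j=0$, then $\mathcal E_j$ is empty. Otherwise $|\mathcal E_j|\le2^{L\rho h(\delta_j)}$. Since $\rho h(\delta_j)<H_j$, the Shannon--McMillan theorem shows that the first $L$ samples of $N^{(j)}$ lie in $\mathcal E_j$ with probability tending to zero. By Lemma~\ref{lem:slice}, the probability that $N_1^L$ is a unique leader tends to zero. The MD error probability thus tends to 1, and $\rl\ge\rho$.

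By Proposition~\ref{prop:thin}, $\rl>0$. If \eqref{eq:lin} failed, continuity would provide such a $\rho$ larger than $\rl$, a contradiction. \hfill$\blacksquare$

\subsection{Theorem \ref{thm:linburst}}
\emph{Lower bound.} By \eqref{eq:chain} and Theorem~\ref{thm:burst}, the ratio $\rl/\Hb$ is at least 1 and stays bounded as $\lambda\to0$. Let $\rho$ be its limit along any sequence $\lambda\to0$ on which it converges. The processes $N^{(j)}$ of Lemma~\ref{lem:ent} are stationary and ergodic, and they mark disjoint sets of errors. By Lemma~\ref{lem:ent} and Theorem~\ref{thm:burst}, $\liminf H_j/\Hb\ge\theta_j$. For each fixed $J$, Theorem~\ref{thm:lin} therefore gives in the limit
\[
h^{-1}\Big(\frac1\rho\Big)+\sum_{j=1}^Jh^{-1}\Big(\frac{\theta_j}\rho\Big)\le1 .
\]
Letting $J\to\infty$ yields $\rho\ge\rho^*$, which is \eqref{eq:liminf}. If $K=w$ always, then \eqref{eq:rho} reads $(w+1)h^{-1}(1/\rho)=1$, and so $\rho^*=1/h(\frac1{w+1})$.

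\emph{Upper bound for $\xi=1^w$.} We apply the linear case of Proposition~\ref{prop:code} with
\[
\mathcal A=[w],\qquad\alpha_i\equiv i\pmod w,\qquad k=w,\qquad\ell=w\lceil m\rceil,\qquad M=\Big\lceil\frac1{p\ell m}\Big\rceil .
\]
Then $\log M\sim m$. By Lemma~\ref{lem:LS}, there are vectors $x_{j,a}\in\F_2^u$ with the stated property for this $M$, where $u\le(1+o(1))\rho^*m$. Put $\mathcal G=\F_2^u$ and $g(\alpha,a)=x_{\alpha,a}$.

Every nonempty $\mathcal J\subseteq[w]$ is $2^u$-rigid. Indeed, signs have no effect in $\mathcal G$. Suppose that $\bigoplus_{\alpha\in\mathcal J}x_{\alpha,a_\alpha}=\bigoplus_{\alpha\in\mathcal J}x_{\alpha,a}$, and set $a_\alpha=a$ for $\alpha\in[w+1]\setminus\mathcal J$. Then $\bigoplus_{\alpha=1}^{w+1}x_{\alpha,a_\alpha}=0$. So all the $a_\alpha$ equal $a_{w+1}=a$.

The errors of one burst have distinct labels, so a segment met by exactly one burst is admissible. The estimates \eqref{eq:eta} and \eqref{eq:two} hold for the present $\ell$, by the same proofs. The right side of \eqref{eq:beta} is therefore at most $2\ell\lambda p+2p/m$, and for small $\lambda$ we may take $\beta=3p/m$. The last two terms of \eqref{eq:master} are then $O(p)$. The first and third are $O(p\log m)$, since $D/(p\ell M)\le wm$. Here the implied constants depend on $w$. By \eqref{eq:eta} and Theorem~\ref{thm:burst},
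\[
\rl\le(1+o(1))\lambda u+O(p\log m)\le(1+o(1))\rho^*\lambda m=(1+o(1))\rho^*\Hb .
\]
Together with \eqref{eq:liminf}, this proves \eqref{eq:exact}. \hfill$\blacksquare$

\end{document}
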